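# A UNIFORM HOEFFDING-TYPE INEQUALITY FOR ERGODIC TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang's Hoeffding-type inequality controls the average of one bounded function of an ergodic time series of order $p$. We control all bounded monotone transforms of that function simultaneously, or equivalently its empirical distribution function. If the transition law is minorized with constant $\delta$, a one-sided uniform deviation of size $a\in(0,1)$ has probability at most $\exp(1+2a-n\delta^pa^2)$. For every $p$, this is sharp within a factor $e^3$ in the limit $\delta\to0$ with $n\delta^p$ fixed. An explicit bound of the same form holds whenever the chain of $p$ consecutive values is uniformly ergodic. Under Tang's assumptions alone, we prove a uniform bound in which his variance constant $p(1+R)^2$ is lowered to $p(1+R)$, with a prefactor polynomial in the standardized deviation. The explicit bounds yield exponentially consistent Kolmogorov–Smirnov tests.

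*Key words and phrases.* Dvoretzky–Kiefer–Wolfowitz inequality, higher-order Markov processes, Poisson equation, convex comparison.

## 1. Introduction

Hoeffding's (1963) inequality bounds the deviation of an empirical distribution function at a single point. For independent observations, the same bound holds at all points together. This is the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), with the constant of Massart (1990).

**Theorem 1.** *Let $F_n$ be the empirical distribution function of $n$ independent observations from $F$. For all $a>0$,*
$$\Pr\Big(\sup_t|F_n(t)-F(t)|>a\Big)\le 2e^{-2na^2}.$$

Tang (2007, Theorem 2) extended Hoeffding's inequality to time series of order $p$ that satisfy assumptions (1) and (2) below. For one function with values in $[0,1]$, his exponent is $2na^2/[p(1+R)^2]$ to leading order, where $R$ measures the dependence. Under a minorization with constant $\delta$, the value of $R$ in his Lemma 2 turns this into $2n\delta^{2p}a^2/p$.

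Here that inequality is made uniform, as in Theorem 1, and its dependence on $R$ and $\delta$ is improved. Let $F_n$ and $F$ be the empirical and stationary distribution functions of a real function of the series. The following bounds hold for every initial law.

* Under the minorization, for $0<a<1$,
$$\Pr\Big(\sup_t[F_n(t)-F(t)]\ge a\Big)\le\exp(1+2a-n\delta^pa^2).$$
For each $p$ there are series for which this probability tends to $e^{-Ta^2}$ as $\delta\to0$ and $n\delta^p\to T$.
* If the chain of $p$ consecutive values has mixing time $t_{\rm mix}$, the same bound holds with $1/(4t_{\rm mix})$ in place of $\delta^p$.
* Under (1) and (2) alone, the probability is at most $C(1+M)^6e^{-2M^2}$, where $M^2=na^2/[p(1+R)]$ and $C$ is an absolute constant. If also the marginal laws converge, $p(1+R)$ can be replaced by $1+pR$, which is optimal for every $p$ and $R$.

For a single function of a Markov chain, Glynn and Ormoneit (2002) obtained an exponent quadratic in the minorization constant. Sharp constants under a spectral gap are due to León and Perron (2004) and Fan, Jiang and Sun (2021); see also Kachaiev (2026). Among uniform results, Adamczak (2008) treats general empirical processes with unspecified constants, and Kontorovich and Weiss (2014) treat countable state spaces. The bounded differences inequality of Paulin (2015) gives the exponent $2na^2/(9t_{\rm mix})$ for deviations of the supremum from its mean, which must then be estimated separately. Alquier and Doukhan (2026) describe recent data-dependent bounds, including one of Jerison for the distribution function of a regenerative chain. We know of no earlier uniform bound for this class of series that is sharp up to an absolute factor in the above sense.

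The main idea is to use a nonnegative, measure-valued solution of the Poisson equation to compare the whole empirical process with that of a chain which either stays put or draws a new point. For one function of a reversible chain, such a comparison is due to León and Perron (2004). Ours needs no reversibility, and it applies to the supremum because the supremum is multimodular in the sense of Hajek (1985). An exact formula for uniform order statistics then gives the tail bound.

Section 2 gives the assumptions and ways to verify them. Section 3 proves the inequalities and their sharpness, and Section 4 applies them to testing. Auxiliary facts are collected in the Appendix.

## 2. Assumptions

Let $\{X_n:n\ge1-p\}$ take values in a measurable space $(\mathcal X,\mathcal B)$, and put $Z_i=(X_{i-p+1},\dots,X_i)$. Given the past, $X_{i+1}$ has law $P(Z_i;\cdot)$ for a fixed kernel $P$. Thus $\{Z_i\}$ is a Markov chain, whose kernel we call $Q$. The law of $Z_0$ is arbitrary. Write $P^n(z;\cdot)$ for the law of $X_n$ given $Z_0=z$, and $\pi$ for the stationary marginal law. We use the norm $\|\nu\|=\sup_{|f|\le1}|\nu(f)|$, as in the proof of Tang's theorem.

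With $\bar P^n=p^{-1}\sum_{j=1}^pP^{np+j}$, Tang's assumptions are
$$\sum_{n\ge0}\sup_z\|\bar P^n(z;\cdot)-\pi\|<\infty,\tag{1}$$
$$\sum_{n\ge0}\sup_{z,z'}\|\bar P^n(z;\cdot)-\bar P^n(z';\cdot)\|\le R.\tag{2}$$

The explicit bounds use the following condition. There are $H\ge0$ and a probability kernel $\rho$ from $\mathcal X^p$ to $\mathcal X$ such that
$$P(z;\cdot)+H\,\mathrm E[\rho(Z_1;\cdot)\mid Z_0=z]=\pi+H\rho(z;\cdot)\quad\text{for all }z.\tag{3}$$

Lemma 1 shows that (3) holds under each of Tang's sufficient conditions for (1), and under (1) itself when $p=1$. The constant $H$ is related to the forget time, which Aldous, Lovász and Winkler (1997) compared with mixing times.

**Lemma 1.** *Condition (3) holds in each of the following cases, where $\mu,\nu$ are probability measures and $\delta>0$.*

1. *If $P(z;\cdot)\ge\delta\mu$ for all $z$, it holds with $H=\delta^{-p}-1$.*
2. *If $Q^m(z;\cdot)\ge\delta\nu$ for all $z$, it holds with $H=m/\delta-1$.*
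3. *If $Q$ has an invariant law $\pi_p$ and $\sup_{z,B}|Q^t(z;B)-\pi_p(B)|\le1/4$ for some $t\ge1$, it holds with $H=4t-1$. The least such $t$ is $t_{\rm mix}$.*
4. *If $p=1$ and (1), (2) hold, it holds with $H=8R+3$.*

*Proof.* In the first two cases $Q$ satisfies Doeblin's condition, so it has a unique invariant law $\pi_p$, with marginal $\pi$. It suffices to find a nonnegative kernel $N$ of constant mass $H$ such that, for each $A$,
$$\sum_{i=1}^n[P^i(z;A)-P^i(z';A)]\longrightarrow N(z;A)-N(z';A)$$
boundedly. Indeed, integrating $z'$ against $\pi_p$ shows that $N(z;A)$ differs by a constant from $\sum_{i\ge1}[P^i(z;A)-\pi(A)]$. The Markov property then gives (3) with $H\rho=N$.

In case 1, take independent Bernoulli$(\delta)$ variables $B_i$. Draw $X_i$ from $\mu$ if $B_i=1$, and from the residual kernel otherwise. Let $\tau$ be the time at which the first run of $p$ ones is completed. The law of $(\tau,Z_\tau)$ does not depend on $z$. Hence the terms $1_A(X_i)$ with $B_i=1$ or $i>\tau$ have expectations that do not depend on $z$, and we may take
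$$N(z;A)=\mathrm E\Big[\sum_{i\le\tau}(1-B_i)1_A(X_i)\Bigm|Z_0=z\Big].$$
Its mass is the mean number of zeros before $\tau$, which is $\delta^{-p}-1$.

In case 2, write $Q^m=\delta\nu+(1-\delta)Q_0$. For $j\ge0$ and $0\le i<m$, the kernel $Q^{jm+i}$ differs from $(1-\delta)^jQ_0^jQ^i$ by a measure that does not depend on $z$. Let $N$ be the last-coordinate marginal of
$$\sum_{(j,i)\ne(0,0)}(1-\delta)^jQ_0^jQ^i.$$
Its mass is $m/\delta-1$.

In case 3, there are densities $k_z$ and $f$, with values in $[0,1]$ and integrals at least $3/4$, such that
$$Q^t(z;dw)\ge k_z(w)\pi_p(dw),\qquad \pi_p(dw)Q^t(w;dy)\ge f(w,y)\pi_p(dw)\pi_p(dy).$$
Since $k_zf\ge f-(1-k_z)$,
$$Q^{2t}(z;dy)\ge\Big(\int f(w,y)\pi_p(dw)-\tfrac14\Big)_+\pi_p(dy).$$
The right side has mass at least $1/2$, so case 2 applies with $m=2t$ and $\delta=1/2$.

In case 4, the terms in (2) are nonincreasing, so $\sup_z\|P^t(z;\cdot)-\pi\|\le R/t$. Apply case 3 with $t=\max(1,\lceil2R\rceil)$. Finally, $H$ can always be increased by mixing $\rho$ with $\pi$. □

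Assumptions (1) and (2) provide a scalar version of (3).

**Lemma 2.** *For each measurable $f:\mathcal X\to[0,1]$ there is a measurable $h:\mathcal X^p\to[0,H]$ with*
$$\mathrm E\Big[\frac1q\sum_{j=1}^qf(X_j)+h(Z_q)\Bigm|Z_0=z\Big]=\pi(f)+h(z),\tag{4}$$
*in each of these cases:*

* *(a) (1) and (2) hold, and $(q,H)=(p,R/2)$;*
* *(b) (1) and (2) hold, $P^n(z;A)\to\pi(A)$ for all $z$ and $A$, and $(q,H)=(1,pR/2)$;*
* *(c) (3) holds, and $q=1$.*

*Proof.* Under (1), the series $V(z)=\sum_{n\ge0}[\bar P^n(z;f)-\pi(f)]$ converges uniformly. By (2), its oscillation is at most $R/2$. In case (a), take $h=V-\inf V$. In case (b),
$$\mathrm E[f(X_1)-\pi(f)+pV(Z_1)\mid Z_0=z]=\lim_{m\to\infty}\sum_{j=1}^{mp+1}[P^j(z;f)-\pi(f)]=pV(z),$$
so take $h=p(V-\inf V)$. In case (c), take $h=H\rho(\cdot\,;f)$. □

## 3. Main inequality

For a measurable $g:\mathcal X\to\mathbb R$, put $F(t)=\pi(g\le t)$ and
$$D_n(g)=\sup_t\sum_{i=1}^n\big[1\{g(X_i)\le t\}-F(t)\big].$$
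Integration over level sets shows that every nonincreasing $\psi:\mathbb R\to[l,u]$ satisfies
$$\sum_{i=1}^n[\psi(g(X_i))-\pi(\psi\circ g)]\le(u-l)D_n(g).\tag{5}$$
For nondecreasing $\psi$, replace $D_n(g)$ by $D_n(-g)$. When $l\le g\le u$, these two statistics therefore control both tails of the sum in Tang's theorem.

To handle atoms, let $U$ be uniform on $[0,1]$, put $g_0=0$, and define
$$g_s(x)=\Pr\big((1-U)F(g(x)-)+UF(g(x))\le s\big),\qquad0<s\le1.$$
Then $g_s$ is nondecreasing in $s$, $g_1=1$ and $\pi(g_s)=s$. Also $1\{g\le t\}\le g_s$ whenever $s>0$ and $s\ge F(t)$. Consequently, for every integer $J\ge1$,
$$D_n(g)\le\max_{1\le j\le J}\sum_{i=1}^n\big[g_{j/J}(X_i)-j/J\big]+n/J.\tag{6}$$

Let $\mathbf e_1,\dots,\mathbf e_J$ be the standard basis of $\mathbb R^J$. Call $\Phi:\mathbb R^J\to\mathbb R$ *admissible* if it is convex and
$$\Phi(L+v+v')-\Phi(L+v)-\Phi(L+v')+\Phi(L)\ge0\tag{7}$$
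for all $L$, whenever $v=s(\mathbf e_y-\mathbf e_x)$ and $v'=t(\mathbf e_z-\mathbf e_x)$ with $s,t\ge0$.

**Lemma 3.** *Let $\mu$ be a probability vector in $\mathbb R^J$ and let $H\ge0$. Let $w_i$ and $\rho_i$ be random probability vectors, adapted to a filtration $\{\mathcal F_i\}$, such that*
$$\mathrm E[w_i+H\rho_i\mid\mathcal F_{i-1}]=\mu+H\rho_{i-1}.\tag{8}$$
*Let $\{\xi_i\}$ be the chain on $\{1,\dots,J\}$ that stays put with probability $\theta=H/(1+H)$ and otherwise redraws its state from $\mu$. Then, for admissible $\Phi$,*
$$\mathrm E\,\Phi\Big(\sum_{i=1}^nw_i+H\rho_n\Big)\le\max_x\mathrm E\Big[\Phi\Big(\sum_{i=1}^n\mathbf e_{\xi_i}+H\mathbf e_{\xi_n}\Big)\Bigm|\xi_0=x\Big].$$

*Proof.* Define
$$A_k(L,y)=\mathrm E\Big[\Phi\Big(L+\sum_{i=1}^k\mathbf e_{\xi_i}+H\mathbf e_{\xi_k}\Big)\Bigm|\xi_0=y\Big],\qquad B_k(L,y)=A_k(L+\mathbf e_y,y).$$
These functions are convex in $L$, and
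$$A_{k+1}(L,y)=\theta B_k(L,y)+(1-\theta)\sum_z\mu_zB_k(L,z).$$
We claim that, for all $k,L,x,y$,
$$\alpha_k(L):=(1-\theta)B_k(L,x)+\theta B_k(L,y)-A_k(L+\mathbf e_x,y)\ge0.\tag{9}$$

For $k=0$, this follows from the convexity of $\Phi$ and the identity
$$\mathbf e_x+H\mathbf e_y=(1-\theta)(1+H)\mathbf e_x+\theta(1+H)\mathbf e_y.$$
For the induction step, put $d_z=B_k(L+\mathbf e_y,z)-B_k(L+\mathbf e_x,z)$. The recursion for $A_{k+1}$ gives
$$\begin{aligned}\alpha_{k+1}(L)={}&\theta\big[(1-\theta)B_k(L+\mathbf e_x,x)+\theta B_k(L+\mathbf e_y,y)-B_k(L+\mathbf e_x,y)\big]\\&+\theta(1-\theta)\sum_z\mu_zd_z.\end{aligned}$$
The bracket equals $\alpha_k(L+\mathbf e_y)-(1-\theta)d_x$. Therefore
$$\alpha_{k+1}(L)=\theta\alpha_k(L+\mathbf e_y)+\theta(1-\theta)\sum_z\mu_z(d_z-d_x).$$

Separating the mass deposited before the first redraw, we can write $B_k(L,z)=\mathrm E\Phi(L+T\mathbf e_z+W)$, where $T\ge0$ and the law of $(T,W)$ does not depend on $z$. Apply (7) at the point $L+W+(1+T)\mathbf e_x$, with $v=\mathbf e_y-\mathbf e_x$ and $v'=T(\mathbf e_z-\mathbf e_x)$. Taking expectations gives $d_z\ge d_x$, which proves (9).

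Now put $L_i=w_1+\dots+w_i$ and $G_i=\sum_y\rho_i(y)A_{n-i}(L_i,y)$. By convexity and (9),
$$\begin{aligned}G_i&\le\sum_{x,y}w_i(x)\rho_i(y)A_{n-i}(L_{i-1}+\mathbf e_x,y)\\&\le\sum_x[(1-\theta)w_i(x)+\theta\rho_i(x)]B_{n-i}(L_{i-1},x).\end{aligned}$$
By (8), the conditional expectation of the last expression given $\mathcal F_{i-1}$ is $G_{i-1}$. Thus $\{G_i\}$ is a supermartingale. The result follows because $\Phi(L_n+H\rho_n)\le G_n$ and $G_0\le\max_xA_n(0,x)$. □

Let $\{X_i^*\}$ be the chain on $[0,1]$ that starts at $0$, stays put with probability $H/(1+H)$, and otherwise draws a uniform point. Put
$$D_n^*=\sup_{0\le s\le1}\sum_{i=1}^n[1\{X_i^*\le s\}-s].$$

**Lemma 4.** *There is a random variable $\Delta\in[0,1]$ with*
$$\Pr(\Delta\ge a)=\Big(1-\frac{a^2}{1+H}\Big)^n,\qquad0<a<1,$$
*such that $\mathrm E\varphi(D_n^*)\le\mathrm E\varphi(n\Delta)$ for every nondecreasing convex $\varphi$.*

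*Proof.* Let $r_1<\dots<r_k$ be the redraw times up to $n$, and put $r_{k+1}=n+1$. The number $k$ is binomial with parameters $n$ and $1/(1+H)$. Given $k$ and $r_1$, the holding times $r_{j+1}-r_j$ are exchangeable and independent of the points drawn. Sorting those points shows that $D_n^*$ has the law of
$$D'=\max_{0\le j\le k}(r_{j+1}-1-nU_{(j)}).$$
Here $U_{(0)}=0$ and, given the redraw times, the other $U_{(j)}$ are the order statistics of $k$ independent uniform variables.

Independently, let $O_1<\dots<O_n$ be uniform order statistics, and put $O_{n+1}=1$ and $V_{(j)}=O_{r_j}$. Given $k$, the redraw times form a uniformly chosen subset of $\{1,\dots,n\}$. Hence $V_{(1)},\dots,V_{(k)}$ are the order statistics of a second, independent uniform sample. Set
$$\Delta=\max_{0\le j\le k}(V_{(j+1)}-U_{(j)}).$$
By Lemma 6, $\Pr(\Delta\ge a)=\mathrm E(1-a^2)^k$, which is the stated formula. Since $\mathrm EO_r=r/(n+1)\ge(r-1)/n$, we have $D'\le n\mathrm E[\Delta\mid (r_j),(U_{(j)})]$. Jensen's inequality completes the proof. □

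The main result follows by combining these two comparisons.

**Theorem 2.** *Assume (3). For every measurable $g$, every $n\ge1$ and every nondecreasing convex $\varphi:\mathbb R\to\mathbb R$,*
$$\mathrm E\varphi(D_n(g))\le\mathrm E\varphi(H+D_n^*).\tag{10}$$
*Moreover, for $0<a<1$,*
$$\Pr\Big(\max_{k\le n}D_k(g)\ge H+na\Big)\le e\Big(1-\frac{a^2}{1+H}\Big)^n,\tag{11}$$
$$\Pr\Big(\max_{k\le n}D_k(g)\ge na\Big)\le\exp\Big(1+2a-\frac{na^2}{1+H}\Big).\tag{12}$$

*Proof.* Fix $J$ and put $f_j=g_{j/J}-g_{(j-1)/J}$. By (3), the probability vectors
$$w_i=(f_j(X_i))_{j\le J},\qquad\rho_i=(\rho(Z_i;f_j))_{j\le J}$$
satisfy (8) with $\mu=(1/J,\dots,1/J)$. Define
$$W_k=\max_{1\le j\le J}\Big\{\sum_{i=1}^kg_{j/J}(X_i)+H\rho(Z_k;g_{j/J})-\frac{kj}J\Big\}.$$
As a maximum of martingales, $\{W_k\}$ is a submartingale. By (6), $D_k(g)\le W_k+n/J$ for $k\le n$.

Lemma 5 allows us to apply Lemma 3 to
$$\Phi(L)=\varphi\Big(\max_j(L_1+\dots+L_j-nj/J)\Big),$$
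where $L_j$ now denotes the $j$th coordinate. For the comparison chain, starting in state $1$ maximizes every cumulative count, and the terminal mass adds at most $H$ to each count. That chain can be realized as $\xi_i=\max(1,\lceil JX_i^*\rceil)$. Together with Lemma 4, this gives
$$\mathrm E\varphi(W_n)\le\mathrm E\varphi(H+D_n^*)\le\mathrm E\varphi(H+n\Delta).$$
Letting $J\to\infty$ proves (10).

To pass to tails we use a standard log-concavity argument; see Bentkus (2004). The function $G(s)=\Pr(\Delta\ge s)$ is log-concave on $\mathbb R$. With $\lambda=-G'(a)/G(a)>0$, it therefore satisfies $G(s)\le G(a)e^{-\lambda(s-a)}$ for all $s$. Put $c=a-1/\lambda$ and $\varphi(w)=(w-H-nc)_+$. For $J>\lambda$, Doob's inequality applied to $\varphi(W_k)$ gives
$$\Pr\Big(\max_{k\le n}D_k(g)\ge H+na\Big)\le\frac{\mathrm E(\Delta-c)_+}{1/\lambda-1/J}.$$
The numerator is $\int_c^\infty G(s)\,ds\le eG(a)/\lambda$. Letting $J\to\infty$ proves (11).

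If $na>H$, apply (11) with $a-H/n$ and use $n(a-H/n)^2\ge na^2-2aH$ to obtain (12). If $na\le H$, the right side of (12) exceeds one. □

The next theorem covers every series in Tang's theorem.

**Theorem 3.** *Define $K$ according to the cases of Lemma 2:*
$$\text{(a) }K=p(1+R),\qquad\text{(b) }K=1+pR,\qquad\text{(c) }K=1+2H.$$
*There is an absolute constant $C$ such that, in each case, for all measurable $g$, $n\ge1$ and $M\ge0$,*
$$\Pr\big(D_n(g)\ge M\sqrt{nK}\big)\le C(1+M)^6e^{-2M^2}.\tag{13}$$

*Proof.* Take $(q,H)$ from Lemma 2. Put $\kappa=1+2H$ and $m=\lfloor n/q\rfloor$, so that $K=q\kappa$. We may assume $M\ge1$, and then $m\ge1$, since otherwise the event is empty. For $f:\mathcal X\to[0,1]$ write
$$S(f)=\frac1q\sum_{i=1}^{mq}f(X_i)-m\pi(f).$$
We first show that, for $s=\pi(f)>0$ and $t,w>0$,
$$\Pr(S(f)\ge H+t)\le s^{-1}e^{-2t^2/(m\kappa)},\tag{14}$$
$$\Pr\big(S(f)\ge\sqrt{8ms\kappa w}+2\kappa w\big)\le2e^{-w}.\tag{15}$$
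Let $y_i$ be the average of $f$ over the $i$th block of length $q$, and let $h_i=h(Z_{qi})$.

For (14), we may assume $s<1$. Apply Lemma 3 with $J=2$, $w_i=(y_i,1-y_i)$, $H\rho_i=(h_i,H-h_i)$ and $\Phi(L)=e^{\lambda L_1}$, where $\lambda>0$. Condition (8) follows from (4), and (7) follows from convexity when $J=2$. The worst initial state is $1$, which has stationary probability $s$. Since $(1+\theta)/(1-\theta)=\kappa$, Lemma 7 gives
$$\mathrm Ee^{\lambda S(f)}\le s^{-1}\exp(\lambda H+m\kappa\lambda^2/8).$$
Markov's inequality yields (14).

For (15), take $0<\lambda\le1/(2\kappa)$ and $c=\lambda/[1-\lambda(1+H)]$. Then $e^\lambda-1\le\lambda/(1-\lambda)=c/(1+cH)$, so
$$e^{\lambda y_i}(1+ch_i)\le1+c(y_i+h_i).$$
By (4), the conditional expectation of the right side given the preceding blocks is at most $e^{cs}(1+ch_{i-1})$. Iteration gives
$$\mathrm Ee^{\lambda S(f)}\le(1+cH)e^{ms(c-\lambda)}\le2e^{2ms\kappa\lambda^2}.$$
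The choice $\lambda=\min\{\sqrt{w/(2ms\kappa)},1/(2\kappa)\}$ proves (15).

The rest is a dyadic chaining argument. Put $N=m/\kappa$ and $\eta=\sqrt{m\kappa}/M$. By (6), the event in (13) implies
$$\sup_sS(g_s)\ge M^2\eta-1.$$
Since $S(g_s)\le m$, we may assume $M\le2\sqrt N$, that is, $\kappa\le2\eta$. Choose $j_0$ with $M^5\le2^{j_0}<2M^5$, and let $B$ be the maximum of $S(g_s)$ over the multiples of $2^{-j_0}$ in $[0,1]$. We claim that, outside an event of probability at most $6e^{-2M^2}$,
$$\sup_sS(g_s)\le B+C_1\eta,\tag{16}$$
where $C_1$ is absolute.

If $\sqrt N\le M^4$, rounding $s$ upward costs at most $m2^{-j_0}\le\eta$, which proves (16).

Otherwise choose $j_1\ge j_0$ with $N\le2^{j_1}<2N$. For $j_0<j\le j_1$, apply (15) to each increment $g_{k2^{-j}}-g_{(k-1)2^{-j}}$, with $w=2M^2+j\le3M^2j$. The total exceptional probability is at most
$$2e^{-2M^2}\sum_{j\ge1}(2/e)^j\le6e^{-2M^2}.$$
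Round $s$ upward to a multiple of $2^{-j_1}$, at a cost of at most $\kappa$, and use its binary expansion. Outside the exceptional event,
$$\sup_sS(g_s)-B\le\kappa+\kappa M\sum_{j>j_0}\sqrt{24Nj2^{-j}}+6\kappa M^2j_1^2.$$
The second term is $O(\kappa\sqrt N M^{-3/2}\sqrt{1+\log M})=O(\eta)$. Since $M<N^{1/8}$, the third is at most $6\eta N^{-1/8}j_1^2=O(\eta)$. The implied constants are absolute, so (16) follows.

Put $C_2=C_1+2$. We may assume $M^2>C_2$, by enlarging $C$. Because $1+H\le2\eta$, it remains to bound $\Pr(B\ge H+(M^2-C_2)\eta)$. By (14), this probability is at most
$$\sum_{k=1}^{2^{j_0}}\frac{2^{j_0}}k\,e^{-2M^2+4C_2}=O(M^6)e^{-2M^2}.\qquad\square$$

**Corollary 4.** *Suppose that $P(z;\cdot)\ge\delta\mu$ for all $z$, and fix $g$, $l<u$ and $0<a<1$. With probability at least $1-\exp(1+2a-n\delta^pa^2)$,*
$$\sum_{i=1}^k[\psi(g(X_i))-\pi(\psi\circ g)]<(u-l)na$$
*for all $k\le n$ and all nondecreasing $\psi:\mathbb R\to[l,u]$. In cases 2, 3 and 4 of Lemma 1, the same holds with $\delta^p$ replaced by $\delta/m$, $1/(4t_{\rm mix})$ and $1/(8R+4)$, respectively.*

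*Proof.* Combine Lemma 1, (5) and (12). □

**Proposition 5.** *Fix $p\ge1$.*

1. *There are series with minorization constant $\delta$, and a function $g$, such that*
$$\Pr(D_n(g)\ge na)\longrightarrow e^{-Ta^2}\qquad(0<a<1)$$
*as $\delta\to0$ and $n\delta^p\to T\in(0,\infty)$.*
2. *In cases (b) and (c) of Theorem 3, the coefficient $2$ in the exponent cannot be increased for any value of $R$ or $H$.*

*Proof.* For part 1, let a state consist of a value in $[0,1]$ and a flag in $\{0,1\}$, and let $g$ be the value. With probability $\delta$, the next state has a new uniform value and flag $1$. Otherwise it has flag $0$ and copies the value of the most recent state with flag $0$ among the last $p$ states. If there is no such state, it copies the latest value. Start with all states equal to $(0,0)$.

The minorization holds, the flags are independent, and the stationary law of $g$ is uniform. The value carried by the states with flag $0$ is replaced by a new uniform value exactly when a zero follows $p$ ones. These times, divided by $n$, converge to a Poisson process of rate $T$ on $[0,1]$, by the Poisson limit theorem for runs [Barbour, Holst and Janson (1992)]. The proportion of states with flag $1$ tends to zero in probability. Sorting the values as in Lemma 4 shows that $D_n(g)/n$ converges in law to the maximum in Lemma 6, with $k$ Poisson of mean $T$. The limiting tail is $\mathrm E(1-a^2)^k=e^{-Ta^2}$.

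For part 2, consider the chain on $\{0,1\}$ that stays put with probability $\theta$ and otherwise redraws uniformly. Regarded as a series of order $p$, it satisfies (b) and (c) with $pR=2H=2\theta/(1-\theta)$. Its number of zeros is asymptotically normal with variance $nK/4$. Thus, with $g$ the identity, the lower limit of the probability in (13) as $n\to\infty$ is at least
$$\Pr(\mathcal N(0,1)\ge2M)=\exp(-2M^2-O(\log M)),\qquad M\to\infty.\qquad\square$$

**Remark 1.** The exponent in (12) is the optimal Gaussian exponent multiplied by $(1+2H)/(2+2H)$. Theorem 3 removes this loss, but its prefactor is not explicit and we do not claim that it is optimal. For one function and small deviations, Tang's bound may be smaller, since it has no prefactor. For $p\ge2$, we have not obtained (13) with a constant prefactor under (1) and (2) alone. Including the initial observations $X_{1-p},\dots,X_0$ in the sum changes $D_n(g)$ by at most $p$.

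## 4. Application

Schwartz's (1965) approach to posterior consistency requires tests whose errors are exponentially small, uniformly over the alternative. Theorem 2 supplies one such test for the entire complement of a Kolmogorov ball.

Consider a family of real-valued series of order $p$, indexed by their transition densities $f$, that satisfy (3) with a common $H$. Let $F_f$ be the stationary marginal distribution function. For $0<\epsilon\le1$, test $f=f_0$ against
$$\mathcal A=\Big\{f:\sup_t|F_f(t)-F_{f_0}(t)|\ge\epsilon\Big\}$$
by means of
$$\phi_n=1\Big\{\sup_t|F_n(t)-F_{f_0}(t)|>\epsilon/2\Big\}.$$
Either kind of error forces $F_n$ to be at distance at least $\epsilon/2$ from the true marginal distribution function. Applying (12) to $g(x)=x$ and $g(x)=-x$ gives, for every $n$,
$$\max\Big\{\mathrm E_{f_0}\phi_n,\ \sup_{f\in\mathcal A}\mathrm E_f(1-\phi_n)\Big\}\le2\exp\Big(1+\epsilon-\frac{n\epsilon^2}{4(1+H)}\Big).$$
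Every weak neighbourhood of the marginal law contains a Kolmogorov ball, so these tests also handle complements of weak neighbourhoods.

**Example 1.** Tang (2007) considers the autoregressive mixtures
$$f_G(x\mid z)=\int\frac1{\sqrt{2\pi}}\exp\Big(-\frac{(x-r(\vartheta,z))^2}2\Big)G(d\vartheta),\qquad|r|\le b.$$
Each density is at least $(2\pi)^{-1/2}e^{-(|x|+b)^2/2}$, so case 1 of Lemma 1 applies with $\delta=2\Pr(\mathcal N(0,1)>b)$. The error exponent per observation is $\delta^p\epsilon^2/4$. With the same $\delta$, the exponent stated by Tang for an alternative defined by a single function is $\delta^p\epsilon^2/(8p^2)$.

## APPENDIX

**Lemma 5.** *For nondecreasing convex $\varphi$ and constants $c_j$, the function $\Phi(L)=\varphi(\max_j(L_1+\dots+L_j-c_j))$ is admissible.*

*Proof.* Convexity is clear. In (7) we may assume $y,z\ne x$. Adding $\mathbf e_y-\mathbf e_x$ to $L$ changes the vector of cumulative sums by $1_{[y,x)}$ if $y<x$, and by $-1_{[x,y)}$ if $y>x$. Write $f(D)=\varphi(\max_jD_j)$.

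If $y$ and $z$ are on opposite sides of $x$, the two changes have opposite signs and disjoint supports. Then (7) is an instance of
$$f(D\vee D')+f(D\wedge D')\le f(D)+f(D').$$
This holds because $f(D\vee D')=\max\{f(D),f(D')\}$ and $f(D\wedge D')\le\min\{f(D),f(D')\}$.

Otherwise the changes have the same sign and nested supports. After moving the base point and relabelling if necessary, they are $s1_I$ and $t1_{I'}$ with $I\subset I'$ and $s,t\ge0$. Put
$$\psi(v)=\varphi\Big(v\vee\max_{j\notin I'}D_j\Big),\qquad v_0=\max_{j\in I'}D_j,\qquad v_1=\max_{j\in I'}(D+s1_I)_j.$$
Now (7) reads $\psi(v_1+t)-\psi(v_1)\ge\psi(v_0+t)-\psi(v_0)$. This holds since $\psi$ is convex and $v_1\ge v_0$. □

The next lemma is an elementary identity of reflection type, for which no priority is claimed.

**Lemma 6.** *Let $U_{(j)}$ and $V_{(j)}$ be the order statistics of two independent uniform samples of size $k\ge0$, with $U_{(0)}=0$ and $V_{(k+1)}=1$. For $0<a<1$,*
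$$\Pr\Big(\max_{0\le j\le k}(V_{(j+1)}-U_{(j)})\ge a\Big)=(1-a^2)^k.$$

*Proof.* For $u,v>0$ with $u-v<a$, let $I_k(u,v)$ be the volume of the set of sequences
$$u=u_0>u_1>\dots>u_k>0,\qquad v>v_1>\dots>v_k>v_{k+1}=0$$
such that $u_j-v_{j+1}<a$ for $0\le j\le k$. Then $I_0(u,v)=1\{u<a\}$ and
$$I_k(u,v)=\int_{(u-a)_+}^v\int_0^uI_{k-1}(u',v')\,du'\,dv'.$$
We show by induction that
$$(k!)^2I_k(u,v)=(uv)^k-(u-a)_+^k(v+a)^k,$$
where $(u-a)_+^0$ means $1\{u\ge a\}$. The recursion and the induction hypothesis give, for the left side,
$$u^k\big[v^k-(u-a)_+^k\big]-(u-a)_+^k\big[(v+a)^k-((u-a)_++a)^k\big].$$
The terms from the lower limit of integration cancel, which proves the formula. Taking $u_j=1-U_{(j)}$ and $v_j=1-V_{(j)}$, the complementary event has probability $(k!)^2I_k(1,1)=1-(1-a^2)^k$. □

The last lemma is a special case of Fan, Jiang and Sun (2021, Theorem 1), and goes back to León and Perron (2004).

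**Lemma 7.** *Let $\{\xi_i\}$ be the stationary chain on $\{1,2\}$ that stays put with probability $\theta\in[0,1)$ and otherwise redraws from $(s,1-s)$. For all real $\lambda$,*
$$\mathrm E\exp\Big(\lambda\sum_{i=1}^m[1\{\xi_i=1\}-s]\Big)\le\exp\Big(\frac{1+\theta}{1-\theta}\,\frac{m\lambda^2}8\Big).$$

## References

Adamczak, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electronic Journal of Probability* **13** 1000–1034.

Aldous, D., Lovász, L. and Winkler, P. (1997). Mixing times for uniformly ergodic Markov chains. *Stochastic Processes and their Applications* **71** 165–185.

Alquier, P. and Doukhan, P. (2026). Empirical concentration for chains with infinite memory. arXiv:2610.32265.

Barbour, A. D., Holst, L. and Janson, S. (1992). *Poisson Approximation.* Oxford University Press, Oxford.

Bentkus, V. (2004). On Hoeffding's inequalities. *Annals of Probability* **32** 1650–1673.

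Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Annals of Mathematical Statistics* **27** 642–669.

Fan, J., Jiang, B. and Sun, Q. (2021). Hoeffding's inequality for general Markov chains and its applications to statistical learning. *Journal of Machine Learning Research* **22(139)** 1–35.

Glynn, P. W. and Ormoneit, D. (2002). Hoeffding's inequality for uniformly ergodic Markov chains. *Statistics & Probability Letters* **56** 143–146.

Hajek, B. (1985). Extremal splittings of point processes. *Mathematics of Operations Research* **10** 543–556.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

Kachaiev, O. (2026). A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098.

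Kontorovich, A. and Weiss, R. (2014). Uniform Chernoff and Dvoretzky–Kiefer–Wolfowitz-type inequalities for Markov chains and related processes. *Journal of Applied Probability* **51** 1100–1113.

León, C. A. and Perron, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. *Annals of Applied Probability* **14** 958–970.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* **18** 1269–1283.

Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability* **20(79)** 1–32.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahr. Verw. Gebiete* **4** 10–26.

Tang, Y. (2007). A Hoeffding-type inequality for ergodic time series. *Journal of Theoretical Probability* **20** 167–176.
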